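# A Reflection Proof of the Sharpness of the Random Set Quantile Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a binary choice model with discrete regressors, the maximum score estimator need not converge to the identified set. Khan, Komarova and Nekipelov found that the random set quantile of its closure does converge, at every level strictly between one half and one. We give a short proof of this theorem. Comparing a maximizer with one reflected point shows that, apart from an event of vanishing probability, a point outside the closure of the identified set is covered only when a centered random walk is nonnegative. The scalar central limit theorem then finishes the proof. Neither the weak limit of the estimator nor a count of the cells of a hyperplane arrangement is needed. The same inequality gives robustness under drifting parameters and consistency of a resampled estimator.

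## 1 Introduction

Manski (1975, 1985) showed that the coefficients of a binary choice model can be estimated under a median restriction alone. His conditions for point identification call for a continuous regressor. When all regressors are discrete, the data reveal only the signs of finitely many linear indices. The population maximum score criterion ignores every index that equals zero, so its maximizers can form a larger set than the identified set (Komarova, 2013).

Khan, Komarova and Nekipelov (2024), henceforth KKN, proposed to keep the points that belong to the closed maximum score set with probability at least $\tau$. Their main result, Theorem 4.2, states that this *random set quantile* is *sharp*: it converges to the identified set for every $\tau\in(1/2,1)$. Their Theorem 4.3 concerns its *robustness* to perturbations of order $n^{-1/2}$.

In this paper we derive sharpness from one deterministic lemma. It holds in every dimension and allows arbitrary linear dependence among the support points. We obtain exact equality of the quantile with the closure of the identified set in all large samples.

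One qualification is unavoidable. KKN state their theorem for any point of any compact parameter space, and in that generality it is false. We give two counterexamples and state a condition that excludes them. The condition holds at every interior point of a convex parameter space.

Two earlier arguments are closest to ours. KKN first show that the maximum score set converges weakly to a mixture of polyhedral cells. They then count cells on either side of each hyperplane, to show that any majority of the closed cells intersects in the closure of the identified set. Finally they pass from counts to probabilities. Khan, Komarova and Nekipelov (2026) extend the theory to a general class of models with a compact convex parameter space. That paper also proceeds through weak limits and a majority intersection property. It shows that limiting coverage is one on the closure of the identified set and at most one half elsewhere. (We rely on the account in its introduction and conclusion, and have not examined its appendix.)

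The estimator and this coverage dichotomy are due to those authors. Our contribution is a direct proof of the dichotomy, by the reflection in Lemma 3.1, that omits their intermediate steps. Signed sums of outcomes also underlie the finite sample tests of Rosen and Ura (2019), although we use none of their results.

Section 2 sets out the model and Section 3 states the lemma. Section 4 gives the results on the quantile estimator, Section 5 notes two extensions, and Section 6 concludes. Proofs are in Appendix A and counterexamples in Appendix B. The entire proof of the main theorem is Appendix A.1.

## 2 Identification and Sharpness

Consider the model
$$Y=\mathbf 1(X'\alpha_0-\epsilon\ge 0).$$
We keep the normalized coefficient inside the parameter vector, which does not affect distances.

**Assumption 1.**

1. The sample $(y_i,x_i)_{i=1}^n$ is i.i.d. from this model, with $\alpha_0\in\mathcal A$.
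2. $\mathcal A$ is a compact subset of $\{a\in\mathbb R^K:a_k=1\}$ for some $k$.
3. $X$ has finite support $\mathcal X$. Given $X=x$, the error has a positive density that is bounded away from zero near the origin.
4. Given $X=x$, the error has median zero.

This is Assumption 1 of KKN, who use the finiteness of $\mathcal X$ explicitly in their appendix. Write $q_x=P(X=x)$ and $p(x)=P(Y=1\mid X=x)$. With $\operatorname{sign}(0)=0$, put
$$s_x=\operatorname{sign}(x'\alpha_0)=\operatorname{sign}\big(p(x)-\tfrac12\big),\qquad D=\{x\in\mathcal X:s_x=0\}.$$
We call the elements of $D$ *ties*. The identified set, and its counterpart with weak inequalities, are
$$\mathcal A_0=\{a\in\mathcal A:\operatorname{sign}(x'a)=s_x\text{ for all }x\in\mathcal X\},$$
$$\mathcal A_*=\{a\in\mathcal A:x'a=0\text{ for }x\in D,\ \ s_x\,x'a\ge0\text{ for }x\notin D\}.$$
An estimator is *sharp* at $\alpha_0$ if its Hausdorff distance $d_H$ from $\mathcal A_0$ tends to zero in probability.

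Let $\mathcal A^\circ$ be the interior of $\mathcal A$ relative to its affine hull, and let $V$ be the linear space parallel to that hull.

**Assumption 2.** $\mathcal A_0\cap\mathcal A^\circ$ is dense in $\mathcal A_*$.

Since $\mathcal A_*$ is closed and $\alpha_0\in\mathcal A_0\subset\mathcal A_*$, this assumption implies that $\mathcal A_0\cap\mathcal A^\circ$ is nonempty and that $\overline{\mathcal A}_0=\mathcal A_*$.

Assumption 2 holds whenever $\mathcal A$ is convex and some $\beta\in\mathcal A_0$, for instance $\alpha_0$, lies in $\mathcal A^\circ$. Indeed, for $u\in\mathcal A_*$ and $0<\eta\le1$, the point $(1-\eta)u+\eta\beta$ then lies in $\mathcal A_0\cap\mathcal A^\circ$. Appendix B.1 shows that sharpness can fail if either convexity or interiority is simply dropped.

**Illustrative Design** (Design 1 of KKN). Let $\mathcal X=\{(1,0),(1,1)\}$, and identify $a=(a_1,1)$ with $a_1$. If $\mathcal A=[-2,2]$ and $\alpha_0=0$, then $(1,0)$ is a tie and $\mathcal A_0=\{0\}$.

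## 3 Maximum Score Estimator

### 3.1 Review

Let $\operatorname{sgn}(z)=1$ for $z\ge0$ and $\operatorname{sgn}(z)=-1$ for $z<0$. The number of outcomes correctly predicted by $a$ is $(n+S(a))/2$, where
$$S(a)=\sum_{x\in\mathcal X}W_x\operatorname{sgn}(x'a),\qquad W_x=\sum_{i=1}^n(2y_i-1)\mathbf 1(x_i=x).$$
The maximum score estimator is $M=\arg\max_{a\in\mathcal A}S(a)$. It is nonempty because $S$ takes finitely many values. The maximizers of the population criterion form the set
$$\mathcal A_{ms}=\{a\in\mathcal A:\operatorname{sgn}(x'a)=s_x\text{ for }x\notin D\}.$$
All proofs in Appendix A remain valid under the alternative convention $\operatorname{sgn}(0)=0$.

### 3.2 Analysis of the closed maximum score set

Let $E$ be the event that the sample has the correct sign away from the ties:
$$E=\{s_xW_x>0\text{ for all }x\notin D\}.$$

In the Illustrative Design, on $E$, we have $M=[0,2]$ if $W_{(1,0)}>0$ and $M=[-1,0)$ if $W_{(1,0)}<0$. The closure $\overline M$ contains zero in both cases. It contains a point $u\neq0$ only if $W_{(1,0)}\operatorname{sign}(u)\ge0$. Both facts hold in general.

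**Lemma 3.1.** *Suppose Assumptions 1 and 2 hold. Every vector $W$ satisfying the inequalities in $E$ has the following properties.*

*(a) $M\subset\mathcal A_{ms}$ and $\overline{\mathcal A}_0\subset\overline M$.*

*(b) Every $u\in\overline M$ satisfies*
$$\sum_{x\in D}W_x\operatorname{sign}(x'u)\ge0.$$

The delicate points in (b) are those lying on some, but not all, of the hyperplanes $x'u=0$, $x\in D$. Such a point borders several cells and collects coverage probability from each. The proof writes a nearby maximizer as $u$ plus a small displacement, and reflects $u$ while keeping the displacement fixed. The hyperplanes through $u$ then cancel from the comparison of scores, whichever cell contains the maximizer.

## 4 Random Set Quantile Estimator

Using the quantile of a random set (Molchanov, 2005), KKN define
$$Q_{n,\tau}=\{u:c_n(u)\ge\tau\},\qquad c_n(u)=P(u\in\overline M).$$
This set is determined by the distribution of $W$ and is not itself random.

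### 4.1 Sharpness

**Theorem 4.1** (KKN, Theorem 4.2). *Suppose Assumptions 1 and 2 hold, and let $\tau\in(1/2,1)$. Then $Q_{n,\tau}=\overline{\mathcal A}_0$ for all sufficiently large $n$. In particular, $d_H(Q_{n,\tau},\mathcal A_0)\to0$.*

The threshold $1/2$ cannot be lowered in general. In the Illustrative Design, every $\tau\in(0,1/2)$ eventually gives $[-1,2]$. Theorem 4.1 of KKN proposes a smaller threshold that depends on the design. Appendix B.2 shows that this refinement can fail.

### 4.2 Robustness

Now generate the $n$th sample with parameter $\alpha_n=\alpha_0+t/\sqrt n$, where $t\in V$, keeping the law of $(X,\epsilon)$ fixed. For large $n$, the sign of $x'\alpha_n$ is $s_x$ off $D$ and $\operatorname{sign}(x't)$ on $D$. The identified set under $\alpha_n$ is therefore eventually a fixed set, which we denote by $\mathcal A_0^t$.

We assume that, for $x\in D$, the conditional distribution function of the error has a derivative $f_x$ at zero. KKN use this first order expansion in their proof. Assumption 1 gives $f_x>0$.

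**Theorem 4.2.** *Suppose Assumption 1 holds, these derivatives exist, $\mathcal A$ is convex and $\alpha_0\in\mathcal A^\circ$. Let $\tau\in(1/2,1)$.*

*(i) For each $t$, the set $\overline M$ converges in distribution to a random set with finitely many values. Except at finitely many levels $\tau$, which depend on $t$, $Q_{n,\tau}$ equals the $\tau$-quantile of this limit for all large $n$.*

*(ii) There is $\delta>0$ such that, if $\|t\|\le\delta$, then $Q_{n,\tau}=\overline{\mathcal A}_0$ for all large $n$.*

*(iii) There is $R<\infty$ such that, if every nonzero $|x't|$ with $x\in D$ is at least $R$, then $Q_{n,\tau}=\overline{\mathcal A_0^t}$ for all large $n$.*

Parts (ii) and (iii) give the robustness described in Theorem 4.3 of KKN. As $t$ moves outward along a ray, the limit passes from the closed identified set at $\alpha_0$ to that of the neighboring parameters in the direction $t$.

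Part (i) differs from their statement in two respects. It omits the levels attained by the limiting coverage function. It also does not claim that the intermediate limit is an intersection of closed cells, because that claim is false (Appendix B.3).

### 4.3 Feasible version

Draw $B$ independent resamples of size $m$ from the data, with replacement. Let $Q^*_\tau$ consist of the points that lie in at least $\tau B$ of the resulting closed maximum score sets. Consistency of an $m$-out-of-$n$ procedure, including under drift, is due to Khan, Komarova and Nekipelov (2026). In the present model it also follows from Lemma 3.1.

**Theorem 4.3.** *Let $m\to\infty$, $B\to\infty$ and $m/n\to0$. In the setting of Theorem 4.1, or of Theorem 4.2 with any fixed $t$, we have $P(Q^*_\tau=\overline{\mathcal A}_0)\to1$.*

## 5 Extensions

The proof of Theorem 4.1 uses little about the weights $2y_i-1$. Under Assumption 2 it applies unchanged to any criterion $\sum_i r_i\operatorname{sgn}(x_i'a)$ with i.i.d. pairs $(r_i,x_i)$, bounded $r_i$ and finitely supported $x_i$, provided that
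$$\operatorname{sign}\mathbb E[r_i\mid x_i=x]=s_x\ \text{ for all }x,\qquad \operatorname{Var}(r_i\mid x_i=x)>0\ \text{ for }x\in D.$$

Taking $r_i=y_i-\gamma$ covers the model in which the conditional $\gamma$-quantile of the error is zero. Taking $r_i=y_{i2}-y_{i1}$ and $x_i=x_{i2}-x_{i1}$ covers the static panel model of Manski (1987), provided the outcome switches with positive probability at each tie. We do not treat the multinomial criterion of Khan, Komarova and Nekipelov (2026).

## 6 Conclusions

Once the sample signs are correct away from the ties, the closed maximum score set contains the identified set. A point outside the closure of the identified set is then covered only if a fixed, nontrivial signed sum of the outcomes at the ties is nonnegative. That sum is centered, which explains the threshold $1/2$. Drift and resampling change only the distribution of the sums, so the same lemma handles them.

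## Appendix A: Proofs for Sections 3 and 4

### A.1 The main theorem

**Proof of Lemma 3.1.** Fix $\beta\in\mathcal A_0\cap\mathcal A^\circ$. For $v\in V$ and all small $\eta>0$, the point $\beta+\eta v$ lies in $\mathcal A$. Its index has sign $s_x$ at $x\notin D$ and equals $\eta\,x'v$ at $x\in D$. Hence
$$S(\beta+\eta v)=\sum_{x\notin D}|W_x|+\sum_{x\in D}W_x\operatorname{sgn}(x'v).\tag{A.1}$$

(a) Take $a\in M$ and $v=a-\beta$. Since $x'v=x'a$ on $D$,
$$0\ge S(\beta+\eta v)-S(a)=\sum_{x\notin D}|W_x|\big(1-s_x\operatorname{sgn}(x'a)\big).$$
Every summand is nonnegative, so all of them vanish. Thus $a\in\mathcal A_{ms}$ and $\beta+\eta v\in M$. Letting $\eta\downarrow0$ gives $\beta\in\overline M$. Such points $\beta$ are dense in $\overline{\mathcal A}_0$, so $\overline{\mathcal A}_0\subset\overline M$.

(b) Choose $a=u+e\in M$ so close to $u$ that $|x'e|<|x'u|$ for every $x\in D$ with $x'u\ne0$. Take $v=\beta-u+e\in V$. For $x\in D$,
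$$x'a=x'e+x'u,\qquad x'v=x'e-x'u.$$
If $x'u=0$, these two numbers coincide. Otherwise the first has the sign of $x'u$ and the second has the opposite sign. Since $a\in M\subset\mathcal A_{ms}$, equation (A.1) gives
$$0\le S(a)-S(\beta+\eta v)=\sum_{x\in D}W_x\big(\operatorname{sgn}(x'a)-\operatorname{sgn}(x'v)\big)=2\sum_{x\in D}W_x\operatorname{sign}(x'u).\qquad\blacksquare$$

**Proof of Theorem 4.1.** Put
$$\pi=\max_{\sigma\in\{-1,0,1\}^D,\ \sigma\ne0}P\Big(\sum_{x\in D}\sigma_xW_x\ge0\Big),$$
with $\pi=0$ if $D$ is empty.

For $u\in\overline{\mathcal A}_0$, Lemma 3.1(a) gives $c_n(u)\ge P(E)$.

Now fix $u\notin\overline{\mathcal A}_0=\mathcal A_*$, and suppose that $E$ occurs and $u\in\overline M$. By (a), $u$ lies in $\mathcal A$ and satisfies the weak inequalities defining $\mathcal A_*$. It must therefore violate one of the equalities, so the nonrandom vector $\sigma=(\operatorname{sign}(x'u))_{x\in D}$ is nonzero. By (b), $\sum_{x\in D}\sigma_xW_x\ge0$. Hence $c_n(u)\le P(E^c)+\pi$. Together the two bounds show that
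$$P(E^c)+\pi<\tau\le P(E)\quad\Longrightarrow\quad Q_{n,\tau}=\overline{\mathcal A}_0.\tag{A.2}$$

By the law of large numbers, $W_x/n\to q_x(2p(x)-1)$ in probability, so $P(E)\to1$. For each of the finitely many $\sigma\neq0$, the sum $\sum_{x\in D}\sigma_xW_x$ consists of $n$ i.i.d. terms with mean zero and variance $\sum_{x\in D}\sigma_x^2q_x>0$. The central limit theorem gives $\limsup\pi\le1/2$. Since $1/2<\tau<1$, the premise of (A.2) holds for all large $n$. $\blacksquare$

### A.2 Drifting parameters and resampling

Lemma 3.1 is deterministic, so implication (A.2) holds for every distribution of $W$. We apply it to other distributions below.

**Proof of Theorem 4.2.** Under $\alpha_n$ we still have $W_x/n\to q_x(2p(x)-1)$ in probability, so $P(E)\to1$. For $x\in D$, the contribution of one observation to $W_x$ has mean $2q_xf_x\,x't/\sqrt n+o(n^{-1/2})$ and second moment $q_x$. The contributions are bounded, and those to different coordinates have product zero. The Lindeberg central limit theorem gives
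$$(W_x/\sqrt n)_{x\in D}\xrightarrow{d}Z,\qquad Z_x\sim N(2q_xf_x\,x't,\ q_x)\ \text{ independent}.$$

(i) The set $M$ has finitely many possible values, since it is a union of sets on which $(\operatorname{sgn}(x'a))_{x\in\mathcal X}$ is constant. On $E$, Lemma 3.1(a) shows that $M$ is the set of maximizers of $\sum_{x\in D}W_x\operatorname{sgn}(x'a)$ over $\mathcal A_{ms}$. It is thus determined by the signs of finitely many nonzero linear forms in $(W_x/\sqrt n)_{x\in D}$. Almost surely, none of these forms vanishes at $Z$.

By the continuous mapping theorem, the probability of each value of $M$ converges. Hence $c_n$ converges uniformly to the coverage function $c$ of the limit, which takes finitely many values. If $\tau$ is not one of them, then $\{c_n\ge\tau\}=\{c\ge\tau\}$ for large $n$.

(ii) If $D$ is empty, then $\pi=0$. Otherwise $\pi\to\max_{\sigma\ne0}P(\sigma'Z\ge0)$. This limit is continuous in $t$ and equals $1/2$ at $t=0$. It is therefore below $\tau$ for small $\|t\|$, and (A.2) applies.

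(iii) For large $n$ we have $\alpha_n\in\mathcal A^\circ$, so Assumption 2 holds at $\alpha_n$. Apply (A.2) with $\alpha_n$ in place of $\alpha_0$, writing $E^t$ and $\pi^t$ for the corresponding quantities. The ties are now the points $x\in D$ with $x't=0$. There $Z_x$ is centered, so $\limsup\pi^t\le1/2$. Moreover,
$$P(E^t)\to\prod_{x\in D:\ x't\ne0}\Phi\big(2f_x\sqrt{q_x}\,|x't|\big),$$
where $\Phi$ is the standard normal distribution function. For large $R$ this product exceeds $\max\{\tau,\,3/2-\tau\}$, so the premise of (A.2) eventually holds. $\blacksquare$

**Proof of Theorem 4.3.** Let $W^*$ be the vector of sums in one resample, and let $P^*$ denote probability given the data. One resampled observation contributes a bounded vector with mean $W/n$ and second moment matrix $\operatorname{diag}(\hat q_x)$, where the $\hat q_x$ are sample frequencies. In probability,
$$\hat q_x\to q_x,\qquad W_x/n\to q_x(2p(x)-1),\qquad \sqrt m\,W_x/n\to0\ \text{ for }x\in D.$$
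The last limit holds because $W_x=O_p(\sqrt n)$ on $D$ and $m/n\to0$.

Chebyshev's inequality now gives $P^*(E)\to1$ in probability, where $E$ is evaluated at $W^*$. The Berry–Esseen inequality gives $P^*(\sum_{x\in D}\sigma_xW_x^*\ge0)\to1/2$ in probability for each $\sigma\ne0$. The frequencies of these finitely many events among the $B$ resamples differ from their conditional probabilities by $O_p(B^{-1/2})$. Applying (A.2) to the empirical distribution of the $B$ vectors $W^*$ completes the proof. $\blacksquare$

## Appendix B: Counterexamples

### B.1 The parameter space

Use the regressors of the Illustrative Design. Both examples satisfy Assumption 1.

*A boundary point.* Let $\mathcal A=[0,1]$ and $\alpha_0=0$. Both indices are nonnegative throughout $\mathcal A$, so the score is constant. Then $Q_{n,\tau}=[0,1]$ for all $n$, whereas $\mathcal A_0=\{0\}$.

*A nonconvex space.* Let $\mathcal A=[-2,-1]\cup[-\tfrac12,1]$ and $\alpha_0=-\tfrac14$. Then $\mathcal A_0=[-\tfrac12,0)$, but $M=\{-1\}\cup[-\tfrac12,0)$ on $E$. Hence $d_H(Q_{n,\tau},\mathcal A_0)=\tfrac12$ for large $n$.

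### B.2 Levels below one half

Suppose the weak limit of $M$ has $L$ cells. Theorem 4.1 of KKN allows every $\tau$ above the smallest total probability of $\lfloor L/2\rfloor$ of them.

Let $X$ be uniform on $\{(1,0),(-1,0)\}$, with $\mathcal A=[-1,1]\times\{1\}$ and $\alpha_0=(0,1)$. Denote the two sums by $W_1$ and $W_2$. The cells $a_1>0$, $a_1=0$ and $a_1<0$ have scores $W_1-W_2$, $W_1+W_2$ and $W_2-W_1$. The middle cell is the unique maximizer exactly when $W_1,W_2>0$. By symmetry the limiting probabilities are $3/8$, $1/4$ and $3/8$.

The proposed threshold is therefore $1/4$. Yet $Q_{n,0.3}=\mathcal A$ for large $n$, while $\mathcal A_0=\{\alpha_0\}$.

### B.3 Intermediate drift

Let $X$ be uniform on $\{(1,0,0),(0,1,0),(1,1,0)\}$. Give the errors centered normal laws with standard deviations $\lambda$, $\lambda$ and $1/\lambda$ at these three points. Take
$$\mathcal A=[-1,1]^2\times\{1\},\qquad\alpha_0=(0,0,1),\qquad t=(2,-1,0).$$

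As $\lambda\to\infty$, the means of $Z_1$ and $Z_2$ tend to zero and the mean of $Z_3$ tends to infinity. The limiting maximum score set therefore concentrates on the three cells with $a_1+a_2\ge0$. Their sign patterns for $(a_1,a_2)$ are $(+,-)$, $(+,+)$ and $(-,+)$. As in B.2, their probabilities tend to $3/8$, $1/4$ and $3/8$.

For large $\lambda$, the points $(1,0,1)$ and $(0,1,1)$ thus have limiting coverage close to $5/8$, while their midpoint has limiting coverage close to $1/4$. The closed set $Q_{n,0.6}$ is then nonconvex for all large $n$, so it is not an intersection of closed cells. It also contains $(0,1,1)$, which lies outside the closure of the cell containing $\alpha_n$.
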